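# A Counting Proof of the Infinite Population Limit in the Progress Rate Theory of Evolution Strategies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Beyer and Sendhoff based their analysis of the $(\mu/\mu_I,\lambda)$ evolution strategy (ES) under noise on a formula for the expected mean of the selected mutations, valid as $\lambda\to\infty$ at a fixed truncation ratio. A proof of this formula is given whose only probabilistic input is the mean and variance of a binomial variate. The $\mu$ best offspring and the offspring above a fixed fitness quantile form nested sets, so the number of individuals in which they differ is a binomial fluctuation. The proof assumes independent, identically distributed offspring, a continuous fitness distribution, and mutations with finite mean. It needs no smoothness, and it bounds the error for every population size. For Gaussian mutations and a fixed truncation ratio, the bound is of order $\sqrt{(\ln\mu)/\mu}$, uniformly in the fitness function. The exact finite population formula is also given a short, separate proof.**

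***Index Terms*—Concomitants, evolution strategies (ESs), induced order statistics, progress rate analysis, truncation selection.**

## I. Introduction

Evolution strategies (ESs) are often run with large populations when the fitness is noisy. In each generation the $(\mu/\mu_I,\lambda)$-ES draws $\lambda$ offspring, keeps the $\mu$ fittest, and moves to their centroid. Let $Z$ be one component of a mutation and $Q$ the resulting fitness. The expected motion in that component is determined by the mean $\langle z\rangle$ of the $Z$-values belonging to the $\mu$ largest $Q$-values. Such values are called *induced order statistics* or *concomitants*.

The main theorem of Beyer and Sendhoff [1, Th. 2] states that, for $\lambda\to\infty$ with $\vartheta=\mu/\lambda\in(0,1)$ fixed,

$$\mathrm E[\langle z\rangle]\;\to\;\frac1\vartheta\int z\,p_z(z)\Big[1-P_q\big(P_q^{-1}(1-\vartheta)\,\big|\,z\big)\Big]\,\mathrm dz. \tag{1}$$

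Here $p_z$ is the density of $Z$, $P_q$ is the cumulative distribution function (cdf) of $Q$, and $P_q(\cdot|z)$ is the conditional cdf. Their progress rate and steady state approximations all start from (1). The proof in [1] first derives an exact double integral [1, Th. 1] from order statistic densities and an incomplete beta identity. It then expands the inner integrand in a Taylor series and expresses the terms by hypergeometric functions. The passage to the limit presupposes bounded derivatives.

Closely related limits are known in statistics, where the distribution theory of concomitants is classical [2]. For $Z=Q$, Acerbi and Tasche [3, Prop. 4.1] deduce the limit from van Zwet's strong law for $L$-statistics [4]. Gribkova and Zitikis [5, Th. 2.4] combine that law with the conditional independence of concomitants. They obtain convergence in probability for general pairs $(Z,Q)$ with $\mathrm E[Z^2]<\infty$. In optimization, Ollivier *et al.* [6, Th. 6] prove the consistency of sampled rank-based updates. Error rates are available for a related gradient estimator under boundedness and continuity assumptions [7], and for the cross-entropy update with Gaussian samples and a quadratic objective [8, Prop. D.8].

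This paper shows that (1) can be obtained by counting. Selection by rank is compared with selection by a fixed threshold. Both rules choose an initial segment of the same ranking, so they disagree on exactly as many individuals as their head counts differ by. The device of nesting a sample of fixed size with one of binomial size is due to Hájek [9], who used it for sampling from finite populations. The contribution here is its application to (1). For a continuous $P_q$ and $\mathrm E|Z|<\infty$, the resulting proof

1) uses neither the exact double integral nor any distribution theory of order statistics;
2) invokes no law of large numbers and no convergence of sample quantiles;
3) gives an explicit error bound in which the distribution of the fitness does not appear.

Section II states the theorems, and Section III discusses the error for finite populations. The complete proof of the main theorem is Appendix B, which does not depend on the other appendices.

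## II. Asymptotic Progress Rate Theory

### A. General Considerations

Throughout, $(Z_1,Q_1),\dots,(Z_\lambda,Q_\lambda)$ are independent copies of a pair $(Z,Q)$ of real random variates, and the cdf $P_q$ of $Q$ is continuous. Continuity is automatic in [1], where $Q$ has conditional densities. Ties then have probability zero, and the quantile function $P_q^{-1}(x):=\inf\{q:P_q(q)\ge x\}$ satisfies $P_q(P_q^{-1}(x))=x$ for $0<x<1$.

Let $1\le\mu<\lambda$ and $\vartheta:=\mu/\lambda$. Denote by $S$ the set of indices of the $\mu$ largest $Q_l$, and put

$$\langle z\rangle:=\frac1\mu\sum_{l\in S}Z_l,\qquad H(x):=\mathrm E\Big[Z\,\mathbf 1\{Q>P_q^{-1}(x)\}\Big]. \tag{2}$$

If $Z$ has a density, the expectation in (2) is, written out,

$$H(x)=\int z\,p_z(z)\Big[1-P_q\big(P_q^{-1}(x)\,\big|\,z\big)\Big]\,\mathrm dz. \tag{3}$$

Hence the right-hand side of (1) is $H(1-\vartheta)/\vartheta$.

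The two theorems below are numbered as in [1]. The first, proved in Appendix A, is included for completeness and is not needed for the second.

**Theorem 1 (Finite Population Representation):** Suppose that the selected $Z$-values have finite means, as is the case if $\mathrm E|Z|<\infty$. Then

$$\mathrm E[\langle z\rangle]=\frac{\lambda!}{(\lambda-\mu-1)!\,\mu!}\int_0^1H(x)\,x^{\lambda-\mu-1}(1-x)^{\mu-1}\,\mathrm dx. \tag{4}$$

Inserting (3) and exchanging the integrations turns (4) into [1, eq. (12)].

The main theorem is proved in Appendix B. We write $t^+:=\max(t,0)$.

**Theorem 2 (Infinite Population Limit With Error Bound):** Suppose that $\mathrm E|Z|<\infty$. Then, for all $1\le\mu<\lambda$ and every $c\ge0$,

$$\left|\mathrm E[\langle z\rangle]-\frac{H(1-\vartheta)}{\vartheta}\right|\le c\,\sqrt{\frac{1-\vartheta}{\mu}}+\frac1\vartheta\,\mathrm E\big[(|Z|-c)^+\big]. \tag{5}$$

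In particular, $\mathrm E[\langle z\rangle]\to H(1-\vartheta)/\vartheta$ as $\lambda\to\infty$ with $\vartheta$ fixed. This is (1).

No moment condition is spelled out in [1], where the mutations are Gaussian. Its proof does, however, begin by taking the expectation of each selected value. The following supplement, proved in Appendix C, shows that this much integrability is already enough. Thus no case of the original theorem is lost.

**Proposition 3 (Weaker Integrability):** The limit in Theorem 2 remains valid without $\mathrm E|Z|<\infty$, provided that the selected $Z$-values have finite means for one pair $(\mu_0,\lambda_0)$ with $\mu_0/\lambda_0=\vartheta$.

### B. Comparison With Other Proofs and Discussion

One natural route to (1) follows the random selection threshold, that is, the $\mu$th largest fitness. This threshold need not converge when $P_q$ is flat at the level $1-\vartheta$, as noted in [3]. Another route follows the rank of one individual. It reduces to that individual by symmetry, conditions on its fitness, applies a law of large numbers to its competitors, and interchanges limit and expectation.

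The proof in Appendix B needs none of these steps. It never determines where the random threshold lies or how likely a given individual is to be selected. It consists of one deterministic inequality, whose expectation is then taken. Independence enters only through the variance of a sum of $\lambda$ indicators.

## III. Finite Population Sizes

### A. Error of the Progress Rate

Consider the offspring model of [1, eq. (9)]. The offspring are $\mathbf y+\sigma\mathbf z_l$, with a common mutation strength $\sigma$ and independent standard normal vectors $\mathbf z_l$. They are evaluated with independent noise. If $Z$ is the $N$th mutation component, the progress rate of $y_N$ is $\varphi_{y_N}=-\sigma\mathrm E[\langle z\rangle]$. Denote its limit by $\varphi^\infty_{y_N}:=-\sigma H(1-\vartheta)/\vartheta$.

**Corollary 4 (Gaussian Mutations):** In this model, whenever the offspring fitness has a continuous cdf,

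$$\big|\varphi_{y_N}-\varphi_{y_N}^\infty\big|\le\frac{\sigma}{\sqrt\mu}\left(\sqrt{(1-\vartheta)\ln\mu}+\frac1\vartheta\sqrt{\frac2\pi}\right). \tag{6}$$

*Proof:* With the standard normal density $\phi$, one has $\mathrm E[(|Z|-c)^+]\le2\int_c^\infty z\phi(z)\,\mathrm dz=2\phi(c)$. Take $c=\sqrt{\ln\mu}$ in (5). ■

The corollary covers the test function $f_2$ of [1] at any positive noise strength, with or without resampling. Indeed, given the mutation, the fitness is a nonconstant quadratic polynomial in the Gaussian noise variates, so it has no atoms. The bound does not depend on the search space dimension, the parental state, the noise strength, or the resampling size.

### B. Order of the Error

The series calculation in [1] points to an error of order $1/\lambda$ in the smooth case. That order follows directly from Theorem 1.

**Corollary 5 (Smooth Case):** Suppose that $\mathrm E|Z|<\infty$, and put $x_0:=1-\vartheta$. If there are constants $a$ and $L$ such that

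$$|H(x)-H(x_0)-a(x-x_0)|\le L(x-x_0)^2\quad\text{for }0<x<1, \tag{7}$$

then the left-hand side of (5) is at most $L(1-\vartheta)/(\lambda+1)$.

*Proof:* Equation (4) says that $\mathrm E[\langle z\rangle]=\mathrm E[H(B)]/\vartheta$, where $B$ has the beta distribution with parameters $\lambda-\mu$ and $\mu$. Its mean is $x_0$ and its variance is $\vartheta(1-\vartheta)/(\lambda+1)$. Put $x=B$ in (7) and take expectations. ■

Since $|H|\le\mathrm E|Z|$, condition (7) holds as soon as $H$ is twice differentiable at the single point $x_0$. By Taylor's formula, it also holds if the bracket in (3) has a uniformly bounded second $x$-derivative.

Without smoothness, the order $1/\lambda$ can fail. For bounded $Z$, (5) gives the order $\mu^{-1/2}$, and this order is attained. Let $Q$ and $V$ be independent and uniform on $(0,1)$ and $(0,2)$, respectively. Put $Z=V$ if $Q>1-\vartheta$, and $Z=-V$ otherwise. Then $H(1-\vartheta)/\vartheta=1$.

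Let $K$ be the number of $Q_l$ above $1-\vartheta$. Exactly $(\mu-K)^+$ selected individuals lie below this threshold. Given all fitness values, each of them has mean $-1$, and the other selected individuals have mean $+1$. Since $\mathrm E[K]=\mu$, the central limit theorem gives

$$1-\mathrm E[\langle z\rangle]=\frac{2\,\mathrm E[(\mu-K)^+]}{\mu}=\frac{\mathrm E|K-\mu|}{\mu}\simeq\sqrt{\frac{2(1-\vartheta)}{\pi\mu}}. \tag{8}$$

## IV. Conclusion

For independent, identically distributed offspring with a continuous fitness distribution and integrable mutations, the infinite population formula (1) follows from one observation: selection by rank and selection by threshold produce nested sets. The same observation bounds the error for each finite population.

Two questions are not addressed here.

1) The closed-form progress rates and steady states in [1] involve further approximations for large dimension and small $\sigma$. The bound (6) controls only the effect of the finite population.
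2) In self-adaptive runs the mutation strength varies over the generations. Carrying a one-generation bound over to the steady state of such runs requires a separate analysis.

## Appendix A
## Finite Population Representation (Theorem 1)

The argument is the standard one of singling out an individual; compare [10, Lemma 5].

*Proof:* Let $R$ be the $\mu$th largest of $Q_2,\dots,Q_\lambda$. It is independent of $(Z_1,Q_1)$, and almost surely $1\in S$ if and only if $Q_1>R$.

The function $P_q^{-1}$ is nondecreasing and maps a uniform variate to one distributed as $Q$. Hence $R$ is distributed as $P_q^{-1}(B)$, where $B$ is the $\mu$th largest of $\lambda-1$ independent uniform variates on $(0,1)$. By symmetry,

$$\mathrm E[\langle z\rangle]=\frac\lambda\mu\,\mathrm E\big[Z_1\mathbf 1\{Q_1>R\}\big]=\frac\lambda\mu\,\mathrm E[H(B)]. \tag{9}$$

The same calculation with $|Z|$ in place of $Z$ shows that all integrals converge absolutely, so Fubini's theorem applies.

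The density of $B$ is obtained by placing one of the $\lambda-1$ variates at $x$ and exactly $\mu-1$ of the others above it. It equals

$$(\lambda-1)\binom{\lambda-2}{\mu-1}x^{\lambda-\mu-1}(1-x)^{\mu-1}.$$

Substitution into (9) gives (4). ■

## Appendix B
## Infinite Population Limit (Theorem 2)

*Proof:* Let $T:=\{l:Q_l>P_q^{-1}(1-\vartheta)\}$. Each index lies in $T$ independently with probability $\vartheta$. Thus $K:=|T|$ has mean $\mu$ and variance $\mu(1-\vartheta)$, and $\mathrm E|K-\mu|\le\sqrt{\mu(1-\vartheta)}$.

The set $S$ consists of the $\mu$ best individuals, and $T$ consists of the $K$ best. One therefore contains the other, and their symmetric difference $S\triangle T$ has exactly $|K-\mu|$ elements. Since $|Z_l|\le c+(|Z_l|-c)^+$,

$$\Big|\sum_{l\in S}Z_l-\sum_{l\in T}Z_l\Big|\le\sum_{l\in S\triangle T}|Z_l|\le c\,|K-\mu|+\sum_{l=1}^\lambda(|Z_l|-c)^+. \tag{10}$$

By (2), the two sums on the left have expectations $\mu\,\mathrm E[\langle z\rangle]$ and $\lambda H(1-\vartheta)$. Taking expectations in (10) and dividing by $\mu$ gives (5).

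With $c=\mu^{1/4}$, both terms on the right of (5) tend to zero, the second because $\mathrm E|Z|<\infty$. ■

## Appendix C
## Weaker Integrability (Proposition 3)

*Proof:* Put $U:=P_q(Q)$ and $k:=\lambda_0-\mu_0$. An individual with $U=u$ beats each competitor independently with probability $u$. It is selected if it beats at least $\lambda-\mu$ of them. Denote the probability of this event by $w_\lambda(u)$, so that

$$\mathrm E\sum_{l\in S}|Z_l|=\lambda\,\mathrm E\big[|Z|\,w_\lambda(U)\big].$$

At population size $\lambda_0$, beating $k$ specified competitors suffices for selection. Hence $w_{\lambda_0}(u)\ge u^k$, and the hypothesis gives $\mathrm E[|Z|U^k]<\infty$.

For $\lambda\ge\lambda_0$ with $\mu/\lambda=\vartheta$, we have $\lambda-\mu\ge k$. Markov's inequality, applied to the number of $k$-element sets of beaten competitors, yields

$$w_\lambda(u)\le\binom{\lambda-1}{k}\binom{\lambda-\mu}{k}^{-1}u^k\le Cu^k.$$

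The constant $C$ can be chosen independently of $\lambda$, because the ratio of the binomial coefficients converges to $(1-\vartheta)^{-k}$.

Fix $0<\delta<1-\vartheta$. The variate $Z\mathbf 1\{U>\delta\}$ is integrable and has the same value of $H(1-\vartheta)$ as $Z$. Theorem 2 applies to it. The remainder $Z\mathbf 1\{U\le\delta\}$ changes $\mathrm E[\langle z\rangle]$ by at most

$$\frac C\vartheta\,\mathrm E\big[|Z|\,U^k\,\mathbf 1\{U\le\delta\}\big].$$

This bound does not depend on $\lambda$ and tends to zero as $\delta\to0$, which proves the claim. ■
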